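# Justified Models via Stable Models: the Cost in Auxiliary Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of a logic program is justified when it has an explanation, that is, an acyclic support graph. Justified models of disjunctive programs need not be stable, and known encodings into Answer Set Programming add auxiliary atoms for each disjunctive rule. This note bounds the number of such atoms in translations that must be correct for every set of input facts. For $1\le k\le s\le m$, we translate any program with $m$ rules and $s\ge2$ non-input atoms into a non-disjunctive program with $m^{O(k)}$ rules and $O(s\log(2s/k)+\log\log m)$ auxiliary atoms. We prove that this trade-off is optimal when $2^s\le m\le 2^{2^s}$ and $K\le k\le s/K$, for an absolute constant $K$: in the worst case, $m^k$ rules require $\Theta(s\log(s/k))$ auxiliary atoms, even if the target program is disjunctive. For $m$ polynomial in $s$, we give programs whose polynomial translations need $\Omega(s)$ auxiliary atoms, and, for each $\delta>0$, programs whose translations with at most $s^{1-\delta}$ auxiliary atoms need $2^{s^{\Omega(\delta)}}$ rules. The lower bounds hold for positive programs and use no complexity assumption.

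## 1 Introduction

An explanation of a model should tell us which rule is responsible for each true atom. Cabalar and Muñiz (2023) made this precise for Answer Set Programming (ASP) through *support graphs*, in which each atom is labelled with a rule and no rule is used twice. A model with an acyclic support graph is *justified*. They proved that every stable model is justified, that the converse holds for non-disjunctive programs, and that it fails in the presence of disjunction. Justified models were later shown to coincide with two other non-minimal readings of disjunction (Aguado et al. 2025).

To obtain justified models from an ASP solver, one has to enforce that each rule produces at most one atom. The encoding of explanations by Cabalar and Muñiz uses an auxiliary atom $f(\ell,p)$ for each label $\ell$ and each atom $p$ in the head of that rule. The reduction of Aguado et al. (2022) likewise adds an atom for each occurrence in a disjunctive head. With $m$ rules and $s$ head atoms, both may use about $ms$ new atoms, whereas a non-disjunctive program needs none. It is natural to ask how much of this cost can be avoided by rewriting the program as a whole.

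In this note we study that question for programs that receive their input as a set of facts. We first show that $O(s\log s+\log\log m)$ auxiliary atoms suffice for a polynomial translation, and that $O(s\log(2s/k)+\log\log m)$ suffice if we accept $m^{O(k)}$ rules. Our main result is a lower bound that matches this trade-off when $2^s\le m\le2^{2^s}$ and $k$ ranges from a large constant to a small fraction of $s$. The target program may use disjunction, double negation and rules of any length, and the translation need not be modular or computable. When $m$ is a sufficiently large polynomial in $s$, we obtain a lower bound of $\Omega(s)$ auxiliary atoms, which leaves a logarithmic gap.

The note is organised in the following way. Section 2 recalls justified models and defines translations. Section 3 presents the encoding with its soundness and completeness proofs. Section 4 proves the lower bounds. Section 5 discusses related work and Section 6 concludes.

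## 2 Justified Models and their Translations

Logarithms are binary and $[n]=\{1,\dots,n\}$. A *program* is a finite set of rules with distinct labels, each of the form

$$\ell:\ p_1\vee\dots\vee p_h\leftarrow q_1\wedge\dots\wedge q_n\wedge\neg u_1\wedge\dots\wedge\neg u_i\wedge\neg\neg v_1\wedge\dots\wedge\neg\neg v_j. \tag{1}$$

For such a rule $r$, we write $H(r)=\{p_1,\dots,p_h\}$ and $B^+(r)=\{q_1,\dots,q_n\}$. Its antecedent is $\mathit{Body}(r)$, and the negated and doubly negated literals form $\mathit{Body}^-(r)$. Rules that differ only in their labels count as different rules. The choice $\{p\}\leftarrow B$ abbreviates $p\leftarrow B\wedge\neg\neg p$. A program is *positive* if it has no negation, and *non-disjunctive* if every head has at most one atom.

The reduct $P^I$ keeps the rules $r$ with $I\models \mathit{Body}^-(r)$ and deletes $\mathit{Body}^-(r)$ from them. A set of atoms $I$ is a *stable model* of $P$ if it is a minimal model of $P^I$. A support graph is determined by its labelling, so we state the next definition in those terms.

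**Definition 1 (Supported/Justified model; Cabalar and Muñiz 2023).** A classical model $I$ of $P$ is *supported* if there is an injective map $\lambda:I\to P$ with $p\in H(\lambda(p))$ and $I\models\mathit{Body}(\lambda(p))$ for all $p\in I$. The map is an *explanation* if, in addition, $I$ has a linear order in which all atoms of $B^+(\lambda(p))$ precede $p$, for every $p\in I$. We call this a *derivation order*. A model with an explanation is *justified*. □

We denote the three sets of models by $\mathit{SM}(P)$, $\mathit{SPM}(P)$ and $\mathit{JM}(P)$. Theorems 1 and 2 of Cabalar and Muñiz (2023) state that $\mathit{SM}(P)\subseteq\mathit{JM}(P)$, with equality when $P$ is non-disjunctive.

The signature of a program $P$ to be translated is divided into *input atoms* $X$, which occur in no head of $P$, and *derived atoms* $Y$. For $U\subseteq X$, the program $P\cup U$ adds one fact, with a fresh label, for each atom of $U$.

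**Definition 2 (Translation).** Let $Z$ be a set of *auxiliary atoms* disjoint from $X\cup Y$. A program $Q$ over $X\cup Y\cup Z$ is a *translation* of $P$ if, for every $U\subseteq X$,

$$\mathit{JM}(P\cup U)=\{J\setminus Z\mid J\in\mathit{SM}(Q\cup U)\}.$$

Replacing $\mathit{SM}$ by $\mathit{SPM}$ defines a *supported translation*. □

Several models of $Q\cup U$ may represent the same justified model, and input atoms may occur in the heads of $Q$. Every non-disjunctive program is a translation of itself.

**Example 1.** Let $X=\{x,y\}$ and let $P$ be

$$\ell_1:\ a\vee b\leftarrow x\qquad\qquad \ell_2:\ a\vee b\leftarrow y.$$

On input $\{x\}$, the justified models are $\{x,a\}$ and $\{x,b\}$, and both are stable. On input $\{x,y\}$ two labels are available, so $\{x,y,a,b\}$ is justified although it is not stable. We obtain a translation without auxiliary atoms by adding $\{a\}\leftarrow x\wedge y$ and $\{b\}\leftarrow x\wedge y$. □

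The example avoids auxiliary atoms by joining the bodies of two rules. The next section does this for up to $k$ rules at a time.

## 3 An ASP encoding with few auxiliary atoms

Fix integers $2\le s\le m$ and $1\le k\le s$, and a program $P$ with at most $s$ derived atoms and at most $m$ rules. We will cut a derivation order into at most $q=\lceil s/k\rceil$ stages and check each stage with a single rule. To prevent two stages from sharing a label, we guess a colouring of $P$ and let stage $j$ use only rules of colour $j$. An explanation uses at most $s$ rules of $P$, so a standard two-level hashing argument gives a short description of a suitable colouring.

**Lemma 1.** There are a set $Z_0$ of $O(s\log(2q)+\log\log m)$ atoms and, for each $r\in P$ and $j\in[q]$, a set $\Gamma(r,j)$ of $m^{O(1)}$ conjunctions of literals over $Z_0$, with the following properties. Say that $r$ *has colour* $j$ under $\alpha\subseteq Z_0$ if $\alpha$ satisfies a member of $\Gamma(r,j)$. Then:

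(i) no rule has two colours under the same $\alpha$;

(ii) every assignment of colours to at most $s$ rules is realised by some $\alpha$.

*Proof.* Let $\beta=\min\{s,\lceil\log m\rceil\}$ and $\nu=\lceil s/\beta\rceil$, so that $\nu\beta\le2s$. Call the elements of $[\nu]$ buckets.

Given a set $R$ of at most $s$ rules, a random map $P\to[\nu]$ sends at most $6\beta$ of them to each bucket with probability at least $1/2$. This is immediate if $\nu=1$. Otherwise $\beta\ge\log m$, and each of the $\nu\le m$ buckets overflows with probability at most $\binom{s}{6\beta}\nu^{-6\beta}\le(e/6)^{6\beta}\le m^{-6}$. There are at most $(m+1)^s$ sets $R$. By independent sampling and a union bound, some family $F_1$ of $O(s\log m)$ maps contains a suitable map for every $R$.

Similarly, a random map $P\to[6\beta]$ is injective on a given set of at most $6\beta$ rules with probability at least $e^{-6\beta}$. Hence some family $F_2$ of $O(e^{6\beta}\beta\log m)$ maps contains an injective map for every such set. Both families have size $m^{O(1)}$.

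The atoms of $Z_0$ form binary registers. One register holds a member of $F_1$, each bucket has a register holding a member of $F_2$, and each pair in $[\nu]\times[6\beta]$ has a register holding a colour. The number of atoms is

$$O(\log s+\log\log m)+\nu\cdot O(\beta+\log\log m)+O(\nu\beta\log(2q)).$$

This is within the stated bound, because $\nu=1$ or $\beta\ge\log m$.

For each $f_1\in F_1$ and $f_2\in F_2$, put in $\Gamma(r,j)$ the conjunction saying that the first register holds $f_1$, the register of bucket $f_1(r)$ holds $f_2$, and the register of $(f_1(r),f_2(r))$ holds $j$. Property (i) holds because $\alpha$ determines the contents of all registers. For (ii), choose $f_1$ with no overflowing bucket, and then choose for each bucket a map that is injective on the given rules in it. The given rules now have different colour registers, which we fill as required. □

The encoding $Q_k(P)$ uses $Z_0$ and three further kinds of auxiliary atoms:

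- for each $p\in Y$, a register of $\lceil\log(q+1)\rceil$ atoms holding a number $\sigma(p)$, the *stage* of $p$;
- atoms $\mathit{len}_{j,u}$ for $j\in[q]$ and $u\in[k]$, used to guess the length of stage $j$;
- atoms $\mathit{ok}_j$ for $j\in[q]$, meaning that stage $j$ has been derived.

We write $[\sigma(p)=j]$ for the conjunction of literals stating that the register of $p$ holds $j$. A *segment* is a sequence $(r_1,p_1),\dots,(r_u,p_u)$, with $u\in[k]$, of distinct rules of $P$ and distinct atoms $p_i\in H(r_i)$. The rules of $Q_k(P)$ are:

$$\{z\}\leftarrow\top \tag{2}$$

$$\bot\leftarrow \mathit{Body}(r)\wedge\bigwedge_{p\in H(r)}\neg p \tag{3}$$

$$\bot\leftarrow \mathit{len}_{j,u}\wedge[\sigma(p_0)=j]\wedge\dots\wedge[\sigma(p_u)=j] \tag{4}$$

$$\mathit{ok}_j\leftarrow \mathit{len}_{j,u}\wedge\bigwedge_{i=1}^{u}\Big([\sigma(p_i)=j]\wedge\gamma_i\wedge \mathit{Body}^-(r_i)\wedge\bigwedge\big(B^+(r_i)\setminus\{p_1,\dots,p_{i-1}\}\big)\Big) \tag{5}$$

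$$p\leftarrow \mathit{ok}_j\wedge[\sigma(p)=j] \tag{6}$$

Here $j\in[q]$ and $u\in[k]$. Rule (2) is included for every auxiliary atom $z$ other than the $\mathit{ok}_j$, rule (3) for every $r\in P$, and rule (4) for all distinct $p_0,\dots,p_u\in Y$. Rule (5) is included for every segment and all choices of $\gamma_i\in\Gamma(r_i,j)$, and rule (6) for every $p\in Y$.

**Proposition 1 (Soundness).** If $U\subseteq X$ and $J\in\mathit{SM}(Q_k(P)\cup U)$, then $I=J\cap(X\cup Y)$ belongs to $\mathit{JM}(P\cup U)$.

*Proof.* No input atom occurs in a head of $Q_k(P)$, so $I\cap X=U$. By (3), $I$ is a model of $P$. Since $J$ is stable, it has an explanation. Fix one, together with a derivation order.

Each $\mathit{ok}_j\in J$ is labelled with a rule (5), which provides a segment $(r_1,p_1),\dots,(r_u,p_u)$. By (4), the atoms of stage $j$ are exactly $p_1,\dots,p_u$, and by (6) they belong to $I$. Conversely, each $p\in I\cap Y$ is labelled with a rule (6), so $\mathit{ok}_{\sigma(p)}$ belongs to $J$ and precedes $p$. The segments therefore partition $I\cap Y$.

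Label each $p_i$ with its rule $r_i$, and each atom of $U$ with its fact. This labelling is injective: rules within a segment are distinct, and rules in different segments have different colours. The body of (5) and the fact that $p_1,\dots,p_u\in I$ give $I\models\mathit{Body}(r_i)$.

Finally, list $U$ first and then the segments, in the order of their atoms $\mathit{ok}_j$. Consider a rule $r_i$ in the segment of stage $j$ and a derived atom $p\in B^+(r_i)\setminus\{p_1,\dots,p_{i-1}\}$. In the derivation order of $J$, the atom $p$ precedes $\mathit{ok}_j$, and hence so does $\mathit{ok}_{\sigma(p)}$. Thus $p$ lies in an earlier segment, and our list is a derivation order. □

**Proposition 2 (Completeness).** If $U\subseteq X$ and $I\in\mathit{JM}(P\cup U)$, then $I=J\cap(X\cup Y)$ for some $J\in\mathit{SM}(Q_k(P)\cup U)$.

*Proof.* Input atoms can only be labelled with their facts, so $I\cap X=U$. Fix an explanation and a derivation order, and cut the labelled atoms of $I\cap Y$ into $q'\le q$ consecutive segments.

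Extend $I$ to $J$ as follows. Give stage $j$ to the atoms of the $j$-th segment and stage $0$ to the atoms of $Y\setminus I$. Use Lemma 1(ii) to give colour $j$ to the rules of the $j$-th segment. For $j\le q'$, include $\mathit{ok}_j$ and the one atom $\mathit{len}_{j,u}$ for which $u$ is the length of that segment.

Then $J$ satisfies (2)–(6). In particular, for $j>q'$ every rule (5) has a false body. It remains to see that every model of the reduct contains $J$. The atoms of $U$ and the chosen auxiliary atoms are facts of the reduct. By induction on $j\le q'$, a rule (5) for the $j$-th segment yields $\mathit{ok}_j$, and (6) then yields the atoms of that segment. □

**Theorem 1.** Let $2\le s\le m$ and $1\le k\le s$. Every program with at most $s$ derived atoms and at most $m$ rules has a non-disjunctive translation with $m^{O(k)}$ rules and $O(s\log(2s/k)+\log\log m)$ auxiliary atoms.

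*Proof.* By Propositions 1 and 2, $Q_k(P)$ is a translation. Besides $Z_0$, it has at most $s\lceil\log(q+1)\rceil+qk+q$ auxiliary atoms, where $qk\le2s$. There are at most $k(ms)^k$ segments, each giving $m^{O(k)}$ rules (5). There are at most $qks^{k+1}$ rules (4), and $m^{O(1)}$ other rules. □

For $k=1$ we obtain a translation of polynomial size with $O(s\log s+\log\log m)$ auxiliary atoms.

## 4 Lower bounds for translations

We now construct programs for which a translation has to spend about as many atoms as it takes to record the stages. These programs derive atoms from a pool, a few at a time, and after each step they test a part of the input that depends on the set derived so far. If all tests succeed, every derived atom becomes true, so the model does not reveal the order that was followed.

The construction has positive integer parameters $n,q,g,t,b$, with $q\ge2$. Take $n$ disjoint *pools* of $qg$ atoms each. There are $N=nq$ *phases*. The first $q$ phases use the first pool, the next $q$ use the second, and so on. Let $V_j$ be the pool used by phase $j$. If $j$ is the $i$-th phase that uses this pool, let $\mathcal R_j$ be the family of subsets of $V_j$ of size $ig$.

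The members of $\mathcal R_1\cup\dots\cup\mathcal R_N$ are called *rows*. A *chain* is a set $\{D_1,\dots,D_N\}$ with $D_j\in\mathcal R_j$ and with $D_j\subset D_{j+1}$ whenever $V_j=V_{j+1}$. The number of chains is $C=\big((qg)!/(g!)^q\big)^n$. Since $q^{qg/2}\le(q!)^g\le(qg)!/(g!)^q\le q^{qg}$, we have

$$\tfrac12Ng\log q\le\log C\le Ng\log q. \tag{7}$$

The input describes a binary matrix $z$ in which each row $D$ has $tb$ entries $z_{D,i,h}$, for $i\in[t]$ and $h\in[b]$. For each entry there are two input atoms, $x^0_{D,i,h}$ and $x^1_{D,i,h}$. The set $U(z)$ contains the one whose superscript is the value of that entry.

The derived atoms are the pool atoms, an atom $\mathit{go}_0$, and atoms $c^v_{j,i}$ for $j\in[N]$, $i\in[t]$ and $v\in\{0,1\}$. Their number is

$$s_0=N(g+2t)+1.$$

For $j\in[N]$, we write $\mathit{go}_j$ for $c^1_{j,t}$, and we write $c^0_{j,0}$ for $\mathit{go}_{j-1}$.

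**Definition 3 (Chain program).** The positive program $P(n,q,g,t,b)$ consists of the fact $\mathit{go}_0$ and the rules

$$\bigvee V_j\leftarrow \mathit{go}_{j-1} \tag{8}$$

$$c_{j,i}^{\,v\oplus u_1\oplus\dots\oplus u_b}\leftarrow c^v_{j,i-1}\wedge\bigwedge D\wedge\bigwedge_{h=1}^b x^{u_h}_{D,i,h} \tag{9}$$

$$p\leftarrow \mathit{go}_N \tag{10}$$

Rule (8) has $g$ labelled copies for each $j\in[N]$. Rule (9) is included for all $j\in[N]$, $D\in\mathcal R_j$, $i\in[t]$, $u\in\{0,1\}^b$ and $v\in\{0,1\}$, with $v=0$ when $i=1$. Rule (10) is included for every derived atom $p$. □

This program has at most $1+Ng+s_0+2nt\,2^{qg+b}$ rules and at most $2ntb\,2^{qg}$ input atoms. Call a row *odd* or *even* according to the sum of its entries.

**Lemma 2.** Let $P$ be a chain program with derived atoms $Y$. Then $U(z)\cup Y\in\mathit{JM}(P\cup U(z))$ iff all rows of some chain are odd in $z$.

*Proof.* The set $U(z)\cup Y$ is always a model. Suppose that $\{D_1,\dots,D_N\}$ is a chain of odd rows. Start with the facts. In phase $j$, use the $g$ copies of (8) for the $g$ atoms of $D_j$ not yet derived. Then apply the $t$ rules (9) that match row $D_j$ and its partial sums. The last one produces $\mathit{go}_j$, because the row is odd. After phase $N$, use (10) for all remaining atoms. No rule is used twice, so this is an explanation.

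Conversely, fix an explanation and a derivation order. Neither $\mathit{go}_N$ nor any atom before it is labelled with (10). Each atom $c^v_{j,i}$ in this part of the order is therefore labelled with (9). Following these labels backwards from $\mathit{go}_N$, we find that $\mathit{go}_0,\dots,\mathit{go}_N$ occur in this order, and that $\mathit{go}_j$ is obtained from $\mathit{go}_{j-1}$ through $t$ rules (9).

Let $D_j$ be the set of atoms of $V_j$ that precede $\mathit{go}_j$, and let $j$ be the $i$-th phase using this pool. Every atom of $D_j$ is labelled with a copy of (8) from one of the first $i$ phases of that pool. Injectivity gives $|D_j|\le ig$. Each of the $t$ rules leading to $\mathit{go}_j$ has in its body a set $D\subseteq D_j$ of size $ig$, so $D=D_j$ in all of them. Together they compute the parity of row $D_j$, which must be odd. The sets $D_j$ increase within each pool, so they form a chain. □

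Next we describe how the models of an arbitrary target program depend on $z$. A *term* is a consistent conjunction of literals over the entries of $z$, and a *DNF* is a disjunction of terms.

**Lemma 3.** Let $Q$ be a translation of a chain program, with $M$ rules and $a$ auxiliary atoms. Let $f(z)$ state that all rows of some chain are odd. Then $f$ is a disjunction of $2^a$ functions, each a conjunction of DNFs and negated DNFs. Altogether these use at most $2M$ distinct terms and at most $2^{s_0+2a}$ DNFs. For a supported translation the same holds with at most $2^a(2M+2)^{s_0+a}$ DNFs.

*Proof.* For each set $\alpha$ of auxiliary atoms, let $f_\alpha(z)$ state that $J=U(z)\cup Y\cup\alpha$ is a stable (respectively, supported) model of $Q\cup U(z)$. By Definition 2 and Lemma 2, $f=\bigvee_\alpha f_\alpha$.

For $r\in Q$, let $\tau_r(z)$ state that $U(z)$ satisfies all body literals of $r$ over input atoms. Let $\tau'_r(z)$ state this together with $H(r)\cap U(z)=\emptyset$. Each of these conditions is a term, or is identically false and can be discarded.

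For $S\subseteq Y\cup\alpha$, let $\Phi_{\alpha,S}(z)$ state that $U(z)\cup S$ violates a rule of $Q^J$. Once $\alpha$ and $S$ are fixed, so are all conditions on non-input atoms. Hence $\Phi_{\alpha,S}$ is a disjunction of some of the terms $\tau'_r$. Every subset of $J$ that omits an atom of $U(z)$ violates a fact, so in the stable case

$$f_\alpha=\neg\Phi_{\alpha,Y\cup\alpha}\wedge\bigwedge_{S\subsetneq Y\cup\alpha}\Phi_{\alpha,S}.$$

This uses at most $2^{s_0+a}$ DNFs for each $\alpha$.

In the supported case, $\neg\Phi_{\alpha,Y\cup\alpha}$ still says that $J$ is a model. The atoms of $U(z)$ can always be labelled with their facts. By Hall's theorem, the other atoms can be labelled injectively iff the following holds for every nonempty $S\subseteq Y\cup\alpha$ and every set $E$ of fewer than $|S|$ rules of $Q$: some rule of $Q\setminus E$ has a true body and a head that meets $S$. For fixed $\alpha,S,E$, this is a disjunction of some of the terms $\tau_r$. There are fewer than $(2M+2)^{s_0+a}$ pairs $(S,E)$. □

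To bound such representations, we use the switching lemma of Håstad (1986) in its decision tree form (O'Donnell 2014, Section 4.4). Let a DNF have at most $w$ literals per term. Independently leave each variable free with probability $\varepsilon$, and otherwise fix it to a uniformly random value. Then the restricted function has decision tree depth at least $d$ with probability at most $(5\varepsilon w)^d$.

A direct application would fix many rows to odd values, which could make $f$ constantly true. We therefore draw the fixed values from a matrix whose rows are all even. Its entries are not independent, but they become so when one entry of each row is ignored. The proof approximates each DNF by a few smaller DNFs, each of which ignores one entry per row.

**Lemma 4.** Consider binary matrices with rows of length $L\ge10$, and put $w=\lfloor L/10\rfloor$. Let $\mathcal C$ be a family of $C\ge1$ sets of $N\ge1$ rows each, and let $f$ state that all rows of some member of $\mathcal C$ are odd. Suppose that $f=f_1\vee\dots\vee f_A$, where each $f_i$ is a conjunction of DNFs and negated DNFs. Suppose also that altogether these use at most $T$ DNFs and at most $2^{w/2-2}$ distinct terms. Then

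$$C\le2A(2d)^{2N},\qquad\text{where }d=\lceil\log(TC)\rceil+2N+3.$$

*Proof.* Put $\varepsilon=1/(10w)$ and make the following independent random choices:

- a matrix $y$, uniform among those whose rows are all even;
- a set $S$ of entries, containing each entry independently with probability $\varepsilon$;
- sets $\Delta_1,\dots,\Delta_d$, each containing one uniformly chosen entry of every row.

Let $\rho$ be the restriction that fixes the entries outside $S$ to their values in $y$. A row is *live* if it meets $S$, and a set of rows is live if all its rows are. Since $\varepsilon L\ge1$, each row is live with probability at least $1/2$, independently of the others.

Call a set $W$ of rows *relevant* if it is live and contained in a member of $\mathcal C$. There are at most $2^NC$ relevant sets. For each of them, obtain $y^W$ from $y$ by flipping the first entry of $S$ in every row of $W$. Then $y^W$ extends $\rho$, and its odd rows are exactly those in $W$.

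Call a term *short* if it has at most $w$ literals, and *long* otherwise. For each DNF $\Phi$ of the representation, let $\Phi^i$ be the disjunction of its short terms that mention no entry of $\Delta_i$. Put $\Phi^*=\Phi^1\vee\dots\vee\Phi^d$. We bound the probabilities of three bad events.

*(a) Some long term is not falsified by $\rho$.* Fix $W\in\mathcal C$ and condition on $W$ being live. In each row, this conditioning increases probabilities by a factor of at most $2$. So any set $E$ of entries is contained in $S$ with probability at most $(2\varepsilon)^{|E|}$. Take a set $E_0$ of $w$ entries mentioned by a given long term. Since $w<L$, the values of $y$ on $E_0$ are independent and uniform. The conditional probability that the term is not falsified is therefore at most

$$2^{-w}\,\mathbb E\big[2^{|S\cap E_0|}\big]=2^{-w}\sum_{E\subseteq E_0}\Pr[E\subseteq S]\le\Big(\frac{1+2\varepsilon}{2}\Big)^w\le2^{-w/2}.$$

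Thus (a) has probability at most $1/4$, conditional on $W$ being live.

*(b) For some $\Phi$ and some relevant $W$, the matrix $y^W$ satisfies a short term of $\Phi$ but does not satisfy $\Phi^*$.* Fix $y$ and $S$, and choose one satisfied short term for each pair $(\Phi,W)$ that has one. Each $\Delta_i$ meets that term with probability at most $w/L\le1/2$, independently for different $i$. Hence (b) has probability at most $T\,2^NC\,2^{-d}\le2^{-N-3}$.

*(c) Some $\Phi^i$ has decision tree depth at least $2d$ under $\rho$.* Fix $\Delta_i$. The values of $y$ outside $\Delta_i$ are independent and uniform, and $\Phi^i$ mentions only those entries. The switching lemma therefore applies to $\Phi^i$. Hence (c) has probability at most $Td\,2^{-2d}\le T2^{-d}\le2^{-N-3}$.

For each $W\in\mathcal C$, the probability that $W$ is live and no bad event occurs is at least

$$\tfrac34\,2^{-N}-2\cdot2^{-N-3}=2^{-N-1}.$$

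By averaging, we can fix an outcome with no bad event in which at least $2^{-N-1}C$ members of $\mathcal C$ are live. As (a) and (b) fail, $\Phi(y^W)=\Phi^*(y^W)$ for every $\Phi$ and every relevant $W$. As (c) fails, each $\Phi^*$ is computed under $\rho$ by a decision tree of depth at most $2d^2$. Fix these trees.

We claim that each $f_i$ is true at $y^W$ for at most $(2d^2)^N$ live members $W$ of $\mathcal C$. Let $W$ be such a member and let $W'\subsetneq W$. The matrix $y^{W'}$ has fewer than $N$ odd rows, so $f_i(y^{W'})$ is false. Take the first conjunct of $f_i$ that is false there, and run the tree for its DNF on $y^{W'}$. The entries it reads lie in at most $2d^2$ rows, and this list of rows depends only on $i$ and $W'$. The same conjunct is true at $y^W$, so the list contains a row of $W\setminus W'$. Starting from the empty set, we can thus build $W$ in $N$ steps with at most $2d^2$ options at each step. This proves the claim.

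Every live member $W$ of $\mathcal C$ makes some $f_i(y^W)$ true. Therefore $2^{-N-1}C\le A(2d^2)^N$, which is the stated inequality. □

**Proposition 3.** Suppose that $tb\ge10$ and $g\ge40\log s_0$. Every translation of $P(n,q,g,t,b)$ with at most $\frac14Ng\log q$ auxiliary atoms has more than $2^{tb/20-4}$ rules. If $b=1$, the same holds for supported translations.

*Proof.* Suppose there is one with $a\le\frac14Ng\log q$ auxiliary atoms and $M\le2^{tb/20-4}$ rules. Put $L=tb$ and $w=\lfloor L/10\rfloor$. Then $2M\le2^{w/2-2}$, so Lemma 4 applies to the representation from Lemma 3, with $A=2^a$ and with the chains as $\mathcal C$.

We have $a\le s_0^2/4$ and $s_0\ge7$. In the stable case, $\log T\le s_0+2a\le s_0^3$. In the supported case, $b=1$ gives $2M+2\le2^{s_0}$, so $\log T\le a+(s_0+a)s_0\le s_0^3$. By (7), $\log C\le s_0^2$. In both cases, then,

$$d\le s_0^3+s_0^2+s_0+4\le s_0^4/2.$$

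Lemma 4 now gives

$$\log C\le1+a+8N\log s_0\le a+\tfrac{9}{40}Ng<\tfrac12Ng\log q,$$

which contradicts (7). □

It remains to choose the parameters. We make no attempt to optimise the constants.

**Theorem 2.** Let $s,m,k$ be positive integers. Put $\mu=\min\{s,\log m\}$ and $k'=k+\lceil\log s\rceil$, and suppose that $\mu\ge1600k'$. There is a positive program with at most $s$ derived atoms, at most $m$ input atoms and at most $m$ rules such that every translation with at most $m^k$ rules has more than

$$\frac{s}{400}\log\frac{\mu}{k'}$$

auxiliary atoms.

*Proof.* Take the chain program with

$$g=t=200k',\qquad q=\Big\lfloor\frac{\mu}{4g}\Big\rfloor,\qquad n=\Big\lfloor\frac{s}{4qg}\Big\rfloor,\qquad b=\Big\lfloor\frac{\log m}{4}\Big\rfloor.$$

Then $q\ge2$, $n\ge1$ and $s/8<Ng\le s/4$. Hence $s_0=3Ng+1\le s$ and $g\ge40\log s_0$.

We also have $qg\le b$ and $2nt\le s\le2^b$. The number of rules is therefore at most $2s+2^{3b}\le2^{4b}\le m$, and the number of input atoms is at most $b\,2^{2b}\le m$.

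Since $\log m\le8b$, we have $m^k\le2^{8kb}\le2^{10k'b-4}=2^{tb/20-4}$. By Proposition 3, a translation with at most $m^k$ rules has more than $\frac14Ng\log q>\frac{s}{32}\log q$ auxiliary atoms. Finally, $\mu/k'<800(q+1)\le q^{12}$, so $\log q>\frac1{12}\log(\mu/k')$. □

Let $\mathit{aux}(s,m,k)$ be the least $a$ such that every program with at most $s$ derived atoms and at most $m$ rules has a translation with at most $m^k$ rules and at most $a$ auxiliary atoms.

**Corollary 1.** There is an absolute constant $K$ such that, whenever $K\le k\le s/K$ and $2^s\le m\le2^{2^s}$,

$$\mathit{aux}(s,m,k)=\Theta\big(s\log(s/k)\big).$$

*Proof.* Let $K_0$ be the constant in the exponent of Theorem 1, and take $K\ge\max\{K_0,2\}$. Applying that theorem with $\lfloor k/K_0\rfloor$ in place of $k$ gives the upper bound, since $\log\log m\le s$.

For the lower bound, we have $\mu=s\ge K^2$ and $s/k'\ge\frac12\min\{s/k,\ s/\lceil\log s\rceil\}$. If $K$ is large enough, this is at least $\max\{1600,\sqrt{s/k}\}$, and Theorem 2 applies. □

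Theorem 2 also covers programs with few rules. For $m=s^{3200}$, any fixed $k$ and all large $s$, it gives $\mathit{aux}(s,m,k)=\Omega(s)$. With somewhat fewer auxiliary atoms, the number of rules can be forced to be exponential in a power of $s$, even if we move to supported models.

**Theorem 3.** Fix an integer $\kappa\ge1$. For all large $t$, there is a positive program with $\Theta(t^{\kappa+1})$ derived atoms and $t^{O(\kappa)}$ rules and input atoms such that every translation, and every supported translation, with at most $t^\kappa$ auxiliary atoms has more than $2^{t/20-4}$ rules.

*Proof.* Take $n=t^\kappa$, $q=2$, $b=1$ and $g=\lceil40(\kappa+2)\log t\rceil$. Then $s_0=2t^\kappa(g+2t)+1=\Theta(t^{\kappa+1})$. For large $t$ we have $s_0\le t^{\kappa+2}$, so $g\ge40\log s_0$. The size bounds follow from $2^{qg}=t^{O(\kappa)}$. Since $t^\kappa\le\frac14Ng\log q$, Proposition 3 applies. □

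Given $0<\delta<1$, take $\kappa=\lceil1/\delta\rceil$ and let $s$ be the number of derived atoms. Then translations with at most $s^{1-\delta}$ auxiliary atoms need $2^{s^{\Omega(\delta)}}$ rules.

## 5 Related work

The closest work is that of Cabalar and Muñiz (2023). Their equality between justified and stable models says that non-disjunctive programs can be translated at no cost. Theorems 2 and 3 show how far this is from extending to disjunctive programs, even after arbitrary rewriting. Their encoding was designed to list the explanations of a model already known to be stable. Our lower bounds concern the different task of capturing the justified models, and our encoding does not keep their one-to-one correspondence with explanations.

Aguado et al. (2025) proved that justified models are the stable models obtained by reading disjunction as a *fork* (Aguado et al. 2019). They also identified them with a relaxed form of the candidate stable models of Shen and Eiter (2019). Our bounds therefore apply to those semantics too. The reduction of forks by Aguado et al. (2022) works rule by rule and preserves strong equivalence on the original atoms, with up to $ms$ auxiliary atoms. Theorem 1 uses far fewer atoms, but it only preserves models under the addition of input facts. That requirement is a version, with hidden atoms, of relativised uniform equivalence (Eiter et al. 2007).

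Lower bounds on the size of translations are known in other settings. Lifschitz and Razborov (2006) showed, under a complexity assumption, that normal programs have no polynomial rewriting into propositional formulas over the same atoms. Shen and Zhao (2014) proved an unconditional exponential bound for representing parity by non-disjunctive programs with double negation and no new atoms. Their bound needs no input facts. Ours do, but they cover disjunctive targets with auxiliary atoms. For CNF encodings of parity, a trade-off between size and auxiliary variables was proved by Emdin et al. (2022).

Several ingredients of our proofs are standard. Lemma 1 combines colour-coding (Alon et al. 1995) with two-level perfect hashing (Fredman et al. 1984; Naor et al. 1995). Rule (10) is the saturation technique of Eiter and Gottlob (1995). Replacing variables by parities, so that they survive random restrictions, goes back to Andreev (1987). The last step of Lemma 4 is the usual branching bound on minimal solutions of bounded-width formulas, close to arguments of Håstad et al. (1995). What is added here is the chain program, which uses the injectivity of labels to make a derivation order testable by positive rules, and the treatment of even matrices in Lemma 4, which keeps the exponent of $m$ sharp up to a constant factor.

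## 6 Conclusions

We have studied the number of auxiliary atoms needed to express justified models as stable models under arbitrary input facts. A polynomial translation needs only $O(s\log s+\log\log m)$ of them. For $2^s\le m\le2^{2^s}$ and $K\le k\le s/K$, the worst-case cost of a translation with $m^k$ rules is $\Theta(s\log(s/k))$. In this range, allowing disjunction in the target saves at most a constant factor, since the upper bound does not use it and the lower bound permits it.

Three questions remain open. When $m$ is a large polynomial in $s$, our bounds for polynomial translations are $\Omega(s)$ and $O(s\log s)$. We do not know whether the term $\log\log m$ is necessary when $m$ is very large. Finally, our lower bounds rely on input facts, and do not apply to a rewriting that only has to preserve the models of one program without input.
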